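\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{thmtools,thm-restate}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Exp}{\mathtt{Exp}}

\title{Private Minimum Spanning Trees Without Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pagh and Retschmeier proved that, for a public graph with $n$ vertices and $m$ edges whose private weights have $\ell_\infty$ sensitivity $\Delta_\infty$, a spanning tree of excess weight $\Oh(n^{3/2}\log(n)\Delta_\infty/\sqrt{\rho})$ can be released under $\rho$-zCDP in time $\Oh(m+n^{3/2}\log(n)/\sqrt{\rho})$. Pagh, Retschmeier, Wu, and Zhang later showed that it suffices to perturb every weight once and compute an ordinary minimum spanning tree. Both proofs analyze a slow greedy algorithm by adaptive composition and then show that a fast algorithm simulates it. We prove the theorem with neither step. For the perturbation algorithm, the cycle property writes the probability of a tree as one integral, and one second derivative of the integrand gives the inequality that defines zCDP. The proof invokes no result about differential privacy and gives time $\Oh(m)$ for every $\rho>0$.
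\end{abstract}

\section{Introduction}

Minimum spanning trees (MSTs) are often computed from statistics of sensitive data. In synthetic data generation, for instance, the vertices are attributes and the weights measure their pairwise dependence~\cite{MMS21}. The graph is then public, but a single person can move every weight by a small amount $\Delta_\infty$. The task is to publish a nearly minimum spanning tree whose distribution hardly reacts to such a change.

Publishing all $m$ weights by the Gaussian mechanism takes noise of scale $\Delta_\infty\sqrt{m/(2\rho)}$. The heart of the problem is to show that $m$ can be replaced by $n-1$ when only the tree is published, while keeping the algorithm fast. We give a direct calculation that shows this.

\subsection{Previous Work}

Sealfon~\cite{Sea16} introduced the model and analyzed the MST of a privately released weight vector. Hlad\'ik and T\v{e}tek~\cite{HT25} determined the optimal worst-case error under pure differential privacy. The earlier proofs of the error bound considered here fall into two groups (see Table~\ref{tab:proofs}).

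\begin{itemize}
\item \emph{In-place noise.} Pinot~\cite{Pin18} runs the Prim--Jarn\'ik algorithm with a private selection in each of its $n-1$ steps. Pagh and Retschmeier~\cite{PR24} make this fast, using rounded weights, two sampling lemmas, and a four-layer priority queue.

\item \emph{Input perturbation.} The closest work, and the simplest earlier proof we know, is by Pagh, Retschmeier, Wu, and Zhang~\cite{PRWZ25}. They add the scaled logarithm of an exponential variable to each weight and call any MST algorithm. For the analysis they use a second algorithm, a private version of Kruskal's, whose privacy rests on the exponential mechanism and adaptive composition. An inductive argument based on memorylessness then shows that the two algorithms have the same output distribution. Equivalences of this kind also appear in~\cite{DR19,PCT20,SGR21}.
\end{itemize}

\begin{table}[t]
\centering\small
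\begin{tabular}{llp{6.7cm}}
\toprule
\textbf{Reference} & \textbf{Running time} & \textbf{Ingredients of the privacy proof}\\
\midrule
Pinot~\cite{Pin18} & $\Oh(n^3)$ & private selection, conversion to zCDP, adaptive composition\\
Pagh and Retschmeier~\cite{PR24} & $\Oh(m+n^{3/2}\log(n)/\sqrt\rho)$ & those three, rounding, and a simulation of Report-Noisy-Max\\
Pagh et al.~\cite{PRWZ25} & $\Oh(m)$ & those three, and a simulation of private Kruskal\\
\textbf{This paper} & $\Oh(m)$ & cycle property, H\"older's inequality\\
\bottomrule
\end{tabular}
\caption{Routes to error $\Oh(n^{3/2}\log(n)\Delta_\infty/\sqrt\rho)$ under $\rho$-zCDP. The zCDP form of the first row is noted in~\cite{PR24}. The last two rows concern the same algorithm.}
\label{tab:proofs}
\end{table}

\subsection{Our Contributions}

We give a new proof of the main theorem of~\cite{PR24}, in the following stronger form.

\begin{restatable}{theorem}{main}\label{thm:main}
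For all $\rho,\Delta_\infty>0$ there is a $\rho$-zCDP algorithm that takes a public connected graph with $n$ vertices and $m$ edges, and private weights of sensitivity $\Delta_\infty$, and returns a spanning tree. For every $\gamma\in(0,1)$, with probability at least $1-\gamma$ the weight of this tree exceeds the minimum by at most
\[
(n-1)^{3/2}\,\Delta_\infty\sqrt{2/\rho}\;\ln(2m/\gamma).
\]
The running time is $\Oh(m)$, both in expectation and with probability $1-e^{-\Omega(m)}$.
\end{restatable}

Taking $\gamma=n^{-c}$ for any constant $c>0$ gives error $\Oh(n^{3/2}\log(n)\Delta_\infty/\sqrt\rho)$, and the time is within $\Oh(m+n^{3/2}\log(n)/\sqrt\rho)$ for every $\rho$. This is Theorem~1.1 of~\cite{PR24}, where time and error are likewise high-probability bounds (see Table~1 there).

Up to the constant in the noise scale, the algorithm is that of~\cite{PRWZ25}, and the linear running time is due to that paper. The utility argument is Sealfon's. Our contribution is the privacy proof, which is where the work lies. It has no second algorithm, no induction, and no simulation, and it needs none of the theorems on selection, conversion, composition, or post-processing. Since it never follows a greedy execution, it also applies to bipartite matchings (Appendix~\ref{apx:matching}, which is not needed for Theorem~\ref{thm:main}).

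\paragraph{Technical Overview}
Fix a tree $T$ and the noisy weights of its edges. Then $T$ is the MST exactly when every other edge exceeds a threshold of its own, and these events are independent. The MST also ignores a common rescaling of the weights. Integrating out the scale leaves one weighted sum raised to the power $-(n-1)$, and this exponent is the reason that $n-1$ replaces $m$. It follows that, along the line through two neighboring inputs, the log-probability of $T$ has second derivative at least $-2\rho$. Comparing three points on the line gives $\rho$-zCDP.

Two familiar ideas enter. Bounding the second derivative of a log-sum-exp is the usual proof of Hoeffding's lemma, which underlies the zCDP analysis of the exponential mechanism~\cite{CR21}. Passing to an extrapolated parameter is the usual way to compute R\'enyi divergences in exponential families; see, e.g.,~\cite{GSC17}.

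\paragraph{Limitations}
As in~\cite{PR24}, we work with exact real numbers, and an arithmetic operation, a logarithm, or an exponential sample costs constant time. Only the tree is private, so the noisy weights must not be published.

\section{Preliminaries}

Let $G=(V,E)$ be a simple connected graph with $n\ge3$ vertices (otherwise there is only one spanning tree), and put $k=n-1$. For $w\in\R^E$ and $T\subseteq E$, write $w(T)=\sum_{e\in T}w_e$. A variable $X\sim\Exp(\lambda)$ has density $\lambda e^{-\lambda x}$ and tail $\Pr[X>x]=e^{-\lambda x}$ for $x>0$.

\begin{definition}[$\rho$-zCDP~\cite{BS16}]\label{def:zcdp}
Weights $w,w'\in\R^E$ are \emph{neighbors} if $\|w-w'\|_\infty\le\Delta_\infty$. An algorithm with output distribution $P_w$ on input $w$ is \emph{$\rho$-zCDP} if, for all neighbors $w,w'$ and all $\alpha>1$,
\[
\sum_T P_w(T)^\alpha\,P_{w'}(T)^{1-\alpha}\le e^{\rho\alpha(\alpha-1)}.
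\]
\end{definition}

\paragraph{Minimum Spanning Trees}
We use the textbook \emph{cycle property}: if all weights are distinct, a spanning tree $T$ is the MST if and only if every edge $f\notin T$ is heavier than all edges on the path in $T$ between the endpoints of $f$. The comparison-based algorithm of Karger, Klein, and Tarjan~\cite{KKT95} always returns an MST, and takes time $\Oh(m)$ in expectation and with probability $1-e^{-\Omega(m)}$.

\paragraph{Log-Convexity}
A positive function $h$ on $\R$ is \emph{log-convex} if $\ln h$ is convex, that is, if $h((1-\theta)s+\theta t)\le h(s)^{1-\theta}h(t)^{\theta}$ for all $s,t$ and $0<\theta<1$. A finite-valued integral of log-convex functions $h_u$ is log-convex, because H\"older's inequality gives
$\int h_u(s)^{1-\theta}h_u(t)^\theta\,du\le(\int h_u(s)\,du)^{1-\theta}(\int h_u(t)\,du)^\theta$.

\section{Perturbed Minimum Spanning Trees}

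From now on, $P_w$ is the output distribution of Algorithm~\ref{alg:mst}. It is defined for every $w\in\R^E$.

\begin{algorithm}[ht]
\caption{\textsc{Perturbed-MST}~\cite{PRWZ25}}\label{alg:mst}
\begin{algorithmic}[1]
\Require Graph $G=(V,E)$, weights $w$, sensitivity $\Delta_\infty$, privacy parameter $\rho$
\State Set $b=\Delta_\infty\sqrt{k/(2\rho)}$.
\State For each $e\in E$, draw $Z_e\sim\Exp(1)$ independently and set $\tilde w_e=w_e+b\ln Z_e$.
\State Return the edge set of the MST for $\tilde w$.
\end{algorithmic}
\end{algorithm}

\subsection{The Probability of a Tree}

Fix a spanning tree $T$ and an edge $e_0\in T$. We extend any vector $x\in(0,\infty)^T$ to all of $E$: for $f\notin T$, let $x_f$ be the largest $x_e$ on the path in $T$ between the endpoints of $f$. Note that $(sx)_f=s\,x_f$ for all $s>0$.

\begin{lemma}\label{lem:formula}
With $\lambda_e=\exp(-w_e/b)$, we have
\begin{equation}\label{eq:formula}
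P_w(T)=(k-1)!\int\frac{\prod_{e\in T}\lambda_e}{\bigl(\sum_{f\in E}\lambda_fu_f\bigr)^{k}}\,du,
\end{equation}
where $u_{e_0}=1$ and the integral is over the other $k-1$ coordinates of $u\in(0,\infty)^T$. In particular, $P_w(T)>0$.
\end{lemma}

\begin{proof}
The variables $X_e=\exp(\tilde w_e/b)=Z_e/\lambda_e$ are independent, with $X_e\sim\Exp(\lambda_e)$. They are almost surely distinct and are ordered like the $\tilde w_e$, so they have the same MST. Condition on $X_e=x_e$ for $e\in T$. By the cycle property, the output is $T$ exactly when $X_f>x_f$ for all $f\notin T$. Hence
\[
P_w(T)=\int\prod_{e\in T}\lambda_e\exp(-\lambda_ex_e)\prod_{f\notin T}\exp(-\lambda_fx_f)\,dx
=\Bigl(\prod_{e\in T}\lambda_e\Bigr)\int\exp\Bigl(-\sum_{f\in E}\lambda_fx_f\Bigr)dx,
\]
where $x$ ranges over $(0,\infty)^T$. Substitute $x=su$ with $s=x_{e_0}$, so that $dx=s^{k-1}\,ds\,du$, and use $\int_0^\infty s^{k-1}e^{-sS}\,ds=(k-1)!/S^k$ with $S=\sum_f\lambda_fu_f$.
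\end{proof}

\subsection{Moving Between Neighbors}

Fix neighbors $w,w'$. For $t\in\R$, write $P_t$ for the output distribution on input $w'+t(w-w')$.

\begin{lemma}\label{lem:convex}
For every spanning tree $T$, the function $t\mapsto e^{\rho t^2}P_t(T)$ is log-convex on $\R$.
\end{lemma}

\begin{proof}
Along this line $\lambda_f(t)=\lambda_f(0)e^{td_f}$, where $d_f=(w'_f-w_f)/b$ satisfies $d_f^2\le2\rho/k$. For fixed $u$, the logarithm of the integrand in~\eqref{eq:formula} is an affine function of $t$ minus $kL(t)$, where $L(t)=\ln\sum_f\lambda_f(t)u_f$. The positive numbers $p_f=\lambda_f(t)u_f/e^{L(t)}$ sum to one, so
\[
L''(t)=\sum_fp_fd_f^2-\Bigl(\sum_fp_fd_f\Bigr)^2\le\frac{2\rho}{k}.
\]
Thus $\rho t^2-kL(t)$ is convex. So $e^{\rho t^2}$ times the integrand is log-convex for every $u$, and therefore so is its integral.
\end{proof}

\section{Privately Finding an MST}

We repeat the theorem and check its three claims for Algorithm~\ref{alg:mst}.

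\main*

\begin{proof}
\textbf{Privacy.} Let $\alpha>1$. Lemma~\ref{lem:convex} at the point $1=(1-\frac1\alpha)\cdot0+\frac1\alpha\cdot\alpha$ gives
\[
\bigl(e^{\rho}P_1(T)\bigr)^\alpha\le P_0(T)^{\alpha-1}\,e^{\rho\alpha^2}P_\alpha(T).
\]
Rearrange and sum over $T$. Since $P_\alpha$ is a probability distribution,
\[
\sum_TP_1(T)^\alpha P_0(T)^{1-\alpha}\le e^{\rho\alpha(\alpha-1)}\sum_TP_\alpha(T)=e^{\rho\alpha(\alpha-1)}.
\]
As $P_1=P_w$ and $P_0=P_{w'}$, this is Definition~\ref{def:zcdp}.

\medskip\noindent
\textbf{Utility.} Let $r=\ln(2m/\gamma)$. The density of $Z_e$ is at most $1$ and its mean is $1$, so each of the events $Z_e<e^{-r}$ and $Z_e>e^r$ has probability at most $e^{-r}$. By a union bound, with probability at least $1-\gamma$ we have $|\tilde w_e-w_e|\le br$ for all edges. In that case the output $T$ and an MST $T^*$ for $w$ satisfy
\[
w(T)\le\tilde w(T)+kbr\le\tilde w(T^*)+kbr\le w(T^*)+2kbr,
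\]
and $2kbr$ is the stated bound.

\medskip\noindent
\textbf{Running Time.} The algorithm draws $m$ samples and computes one non-private MST, for which we use~\cite{KKT95}.
\end{proof}

For $\rho\le n$, the time bound of~\cite{PR24} already follows, in the worst case, from the textbook $\Oh(m+n\log n)$ version of Prim--Jarn\'ik~\cite{FT87}. To cover all $\rho$, any proof must supply or cite a linear-time MST algorithm: with $\rho=n\log^2n$, integer weights, and sufficiently small $\Delta_\infty$, the theorem of~\cite{PR24} asserts that one exists.

\section{Conclusion and Open Problems}

The privacy of the perturbed MST comes from two facts. Given the weights of the tree, optimality imposes a separate threshold on each other edge, and these thresholds scale with the weights. The order in which a greedy algorithm would find the edges plays no role.

Our integral depends on the particular noise distribution, and we do not know an equally short argument for Laplace noise. We also leave open whether the corollary in the appendix extends to non-bipartite graphs.

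\appendix
\section{Appendix: Bipartite Matchings}\label{apx:matching}

The optimality criterion of the simplex method can take the place of the cycle property. Matchings under this type of noise were analyzed row by row, for metric privacy, in~\cite{HNR26}. We have not seen the following zCDP bound stated.

\begin{corollary}
Let $G$ be bipartite and have a perfect matching, and let $b$ and $\tilde w$ be as in Algorithm~\ref{alg:mst}. Releasing the minimum-weight perfect matching for $\tilde w$ is $\rho$-zCDP. With probability at least $1-\gamma$, its excess weight is at most $nb\ln(2m/\gamma)=\Oh(n^{3/2}\log(n/\gamma)\Delta_\infty/\sqrt\rho)$.
\end{corollary}

\begin{proof}
We use standard facts about linear programs~\cite{Sch86}. The perfect matchings are the vertices of $\{z\ge0:Az=\mathbf 1\}$, where $A$ is the vertex--edge incidence matrix with one row deleted. Since $G$ is connected and bipartite, $A$ has $k$ independent rows, which span the deleted one. The rows of one side of $G$ sum to the all-ones vector, so this vector is in the row space of $A$.

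For the analysis, replace the right-hand side by $\mathbf 1+A\eta$, for a small generic $\eta\in(0,\infty)^E$ that depends only on $G$. The new polytope is nonempty, bounded, and nondegenerate, and each of its feasible bases is feasible for the old one. Almost surely no nonbasic reduced cost for $\tilde w$ vanishes. Then exactly one feasible basis $T$ of the new polytope satisfies the optimality criterion
\[
\tilde w_f>\tilde w_T^{\top}A_T^{-1}A_f\qquad\text{for all }f\notin T.
\]
In terms of $X_e=\exp(\tilde w_e/b)$, this reads $X_f>\prod_{e\in T}X_e^{c_{ef}}$ with $c_{ef}=(A_T^{-1}A_f)_e$. Here $\sum_{e\in T}c_{ef}=1$, because the all-ones vector is in the row space. So the extension $x_f=\prod_{e\in T}x_e^{c_{ef}}$ again satisfies $(sx)_f=s\,x_f$. With this extension, Lemmas~\ref{lem:formula} and~\ref{lem:convex} and the privacy part of Theorem~\ref{thm:main} carry over unchanged, and releasing $T$ is $\rho$-zCDP.

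Reduced costs do not depend on the right-hand side, so $T$ also determines the unique optimal vertex of the old polytope. The matching is thus a function of $T$, and zCDP is preserved under post-processing~\cite{BS16}. The utility argument is the same as before, with $n/2$ edges in place of $k$.
\end{proof}

\end{document}
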